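# Optimal control of the cubic heat equation with one scalar control and large bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic tracking problem, without control cost, for the heat equation with cubic absorption driven by one scalar control through a fixed profile $B$, and we let the control bounds tend to infinity. For real analytic $B$, the optimal value tends to zero for every target if and only if $B$ has no local Euclidean symmetry, up to sign, and is nowhere constant along the leaves of a local equidistant foliation. The trajectories are then dense in $L^q$ of space-time exactly when $q<3$. This density also holds for a generic profile, in any dimension. For all these profiles we construct a totally singular solution that ceases to be globally optimal when the bounds, which it never touches, are moved apart.

**Keywords** parabolic equation, optimal control, singular arc, scalar control, approximate tracking, saturation.

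## 1. Introduction

This paper is about the problem of minimizing the $L^2$ distance, in space and time, between a given target and the solution of
$$\dot y-\Delta y+\gamma y^3=u(t)B(x),\qquad |u(t)|\le M .$$
Bonnans [4] extended to this problem the theory of singular arcs of Kelley [15] and Goh [13]; see [3, 7] for later second order analysis of related problems. That theory is local. On a singular arc the bounds are inactive, and if $\gamma=0$, convexity shows that a solution which stays away from the bounds remains a solution when they are widened. We ask what the bounds do when $\gamma>0$: *what becomes of the optimal value, and of the optimal controls, as $M\to\infty$?*

One function of time would seem far too little to prescribe a function of space and time, and for $\gamma=0$ this is so. For $\gamma>0$ and a generic profile $B$, we show that the optimal value tends to zero, whatever the target. Among analytic profiles we find all the exceptions (theorem 2.3). Some are due to symmetry. The others, such as functions of the distance to an analytic curve, need not have any symmetry.

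Earlier work on scalar controls concerns mostly the final state; see Fattorini [11] for linear equations, and Khapalov [16] for semilinear ones in one space dimension. The results closest to ours use the saturation method of Jurdjevic and Kupka [14] and of Agrachev and Sarychev [2]. With it, Glatt-Holtz, Herzog and Mattingly [12] and Nersesyan [17] proved the approximate controllability of parabolic equations with polynomial nonlinearity by several Fourier modes. Buffe, Duca and Parada [6] treat compact manifolds by a Stone–Weierstrass argument. In these works new directions are products of old ones. From a single profile this gives only the odd functions of $B$, which are not dense in our setting. As for whole trajectories, Rissel and Tucsnak [19] show that linear systems can track them only in trivial cases, and that a class of quadratic systems can do so in the weak sense of the relaxation metric.

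We add to the saturation method a second operation, which uses the Laplacian. A large impulse with phase $kg(x)$ dies out at the local rate $k^2|\nabla g|^2$, and leaves through the cubic term a trace proportional to $|\nabla g|^{-2}$. It therefore tells apart points at which $g$ has the same value. With a linear phase, this transfer from high to low frequencies is the mechanism of norm inflation; see Bourgain and Pavlović [5] and, for the cubic heat equation, Chevyrev, Oh and Wang [8]. Squared gradients also appear, for a different reason, in bilinear control [9, 10]. An a priori estimate, independent of the control, shows that for analytic profiles our two operations succeed whenever every target can be tracked in $L^2$.

The main result is stated in section 2. Its sufficiency part is proved in section 3, and the rest in section 4. Section 5 gives examples and the generic result. Section 6 deals with optimal controls and singular arcs, and section 7 lists some open problems.

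## 2. Setting and main result

### 2.1. Setting

Let $\Omega$ be a bounded, connected, smooth open subset of $\mathbb R^n$, $n\ge1$. Fix $T>0$ and, unless otherwise stated, $\gamma>0$. Write $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. Our standing assumptions are
$$y_0\in L^\infty(\Omega),\qquad 0\ne B\in X:=W^{2,\infty}(\Omega)\cap H^1_0(\Omega).$$
The algebra $X$ contains the space $W_0^{2,\infty}(\Omega)$ used in [4], that is, the closure of $\mathcal D(\Omega)$ in $W^{2,\infty}(\Omega)$.

For $f\in L^\infty(Q)$, the equation
$$\dot y-\Delta y+\gamma y^3=f\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\tag{1}$$
has a unique bounded weak solution. Its derivatives $\dot y$ and $D^2y$ are locally square integrable, and the comparison principle holds. The nonlinearity being nondecreasing, two solutions satisfy the classical contraction estimate
$$\|y(t)-\tilde y(t)\|_q\le\|y(0)-\tilde y(0)\|_q+\int_0^t\|f-\tilde f\|_q\,ds,\qquad 1\le q\le\infty .\tag{2}$$
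We will also use the inequality
$$(a+b)^3-a^3\ge b^3/4\qquad(a\in\mathbb R,\ b\ge0).\tag{3}$$
It gives
$$\|y(t)-\tilde y(t)\|_\infty\le\Big(\frac2{\gamma t}\Big)^{1/2}+\int_0^t\|f-\tilde f\|_\infty\,ds,\tag{4}$$
because adding the r.h.s. of (4) to either solution produces a supersolution of the equation of the other.

The *state* $y[u]$ associated with $u\in L^\infty(0,T)$ is the solution of (1) with $f=u(t)B(x)$. Given $y_d\in L^2(Q)$ and $M>0$, consider
$$\operatorname*{Min}_u\ J(u):=\tfrac12\int_Q(y[u]-y_d)^2\,dx\,dt\quad\text{s.t.}\quad|u(t)|\le M\ \text{ a.e.}\tag{$P_M$}$$
This is the problem of [4] with symmetric bounds and without the linear term in $u$. It has solutions, by the usual compactness argument. Its value is denoted by $V(M)$. Clearly $V(M)\to0$ as $M\to\infty$ iff $y_d$ is a limit of states in $L^2(Q)$.

**Definition 2.1.** The profile $B$ has the *tracking property* if, for all $y_0\in L^\infty(\Omega)$ and $q\in[1,3)$, the pairs $(y[u],y[u](T))$, $u\in L^\infty(0,T)$, are dense in $L^q(Q)\times L^q(\Omega)$.

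This property includes approximate controllability at time $T$.

### 2.2. Geometrical hypotheses

Let $B$ be of class $C^\infty$ in $\Omega$. We denote by $\mathcal G$ the smallest subalgebra of $C^\infty(\Omega)$ that contains $1$ and $B^2$, and is stable under $(g,h)\mapsto\nabla g\cdot\nabla h$. It is spanned by countably many polynomials in $B$ and its derivatives.

**Definition 2.2.** A *local symmetry* of $B$ is an isometry $\sigma\neq\mathrm{id}$ of $\mathbb R^n$ such that $B\circ\sigma=\epsilon B$ on some nonempty open set $U\subset\Omega\cap\sigma^{-1}(\Omega)$, with $\epsilon\in\{-1,1\}$.

The profile is *reducible* if some nonempty open subset of $\Omega$ has smooth coordinates $(s,\theta)\in\mathbb R^r\times\mathbb R^{n-r}$, $1\le r<n$, in which $B$ and all the functions $\nabla s_i\cdot\nabla s_j$ are independent of $\theta$.

The latter condition says that the leaves $\{s=\text{const}\}$ are locally equidistant and that $B$ is constant along them. It never holds if $n=1$. If $n=2$ and $B$ is analytic, it is equivalent to
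$$\det\big(\nabla B,\nabla|\nabla B|^2\big)\equiv0.\tag{5}$$
Indeed, reducibility gives (5) on an open set, and conversely one takes $s=B$ near a point where $\nabla B\ne0$.

### 2.3. Main result

**Theorem 2.3.** *Let $B$ be of class $C^\infty$ in $\Omega$. Each of the following statements implies the next one.*

*(i) $\mathcal G$ separates the points of a subset of $\Omega$ of full measure.*

*(ii) $B$ has the tracking property.*

*(iii) For some $y_0\in L^\infty(\Omega)$, we have $V(M)\to0$ for every $y_d\in L^2(Q)$.*

*(iv) $B$ has no local symmetry and is not reducible.*

*If $B$ is real analytic in $\Omega$, the four statements are equivalent.*

Conditions (i) and (iv) involve neither $T$ nor $\gamma>0$. Neither restriction $q<3$ nor $\gamma>0$ can be removed, as we now show. Call $\varphi\in\mathcal D(Q)$ *admissible* if $\int_\Omega B(x)\varphi(x,t)\,dx=0$ for all $t$. For such $\varphi$, every state satisfies
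$$\Lambda_\varphi(y):=\int_Q\big(\gamma y^3\varphi-y(\dot\varphi+\Delta\varphi)\big)\,dx\,dt=0.\tag{6}$$

**Proposition 2.4.** *The states are never dense in $L^q(Q)$ if $q\ge3$, nor if $\gamma=0$ and $q\geq1$.*

*Proof.* Let $\varphi\ne0$ be admissible. In both cases $\Lambda_\varphi$ is continuous over $L^q(Q)$, and $\Lambda_\varphi(\varphi)=\int_Q(\gamma\varphi^4+|\nabla\varphi|^2)>0$. □

## 3. Sufficient condition

In this section we fix $q\in[1,3)$ and prove that (i) implies (ii).

### 3.1. Free directions

For $y_0,y_1\in L^\infty(\Omega)$, write $y_0\leadsto y_1$ if for every $\varepsilon\in(0,1)$ there are $\tau>0$ and $u\in L^\infty(0,\tau)$ whose state $y$, issued from $y_0$, satisfies
$$\tau+\|y\|_{L^q(\Omega\times(0,\tau))}+\|y(\tau)-y_1\|_q\le\varepsilon.\tag{7}$$
If we keep the control and move $y_0$ by $\delta$ in $L^q(\Omega)$, then by (2) the l.h.s. grows by at most $2\delta$. Hence the relation is transitive, and is closed under $L^q$ convergence of $y_0$ and $y_1$ to bounded limits. Define the set of *free directions*
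$$\mathcal F:=\{\phi\in L^\infty(\Omega);\ y_0\leadsto y_0+\lambda\phi\ \text{ for all }y_0\in L^\infty(\Omega),\ \lambda\in\mathbb R\}.$$
It is a vector space, and it contains every bounded function in its $L^q$ closure. In its definition it suffices to take $y_0\in\mathcal D(\Omega)$.

**Lemma 3.1.** *We have $B\in\mathcal F$.*

*Proof.* For $y_0\in\mathcal D(\Omega)$, the function $y_0+(\lambda t/\tau)B$ is bounded on $\Omega\times(0,\tau)$, uniformly in $\tau$, and solves (1) with $f=(\lambda/\tau)B+O(1)$. Take $u=\lambda/\tau$, apply (2), and let $\tau\downarrow0$. □

Further directions come from approximate solutions of the uncontrolled equation.

**Lemma 3.2.** *Let $y_0,y_1\in L^\infty(\Omega)$ and $\tau_k\downarrow0$. Let $Y_k$ solve (1) on $(0,\tau_k)$, with bounded r.h.s. $f_k$ and initial value in $y_0+\mathcal F$. Assume that*
$$\int_0^{\tau_k}\big(\|f_k\|_q+\|Y_k\|_q^q\big)\,dt\to0,$$
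*and that $Y_k(\tau_k)+\psi_k\to y_1$ in $L^q(\Omega)$ for some $\psi_k\in\mathcal F$. Then $y_0\leadsto y_1$.*

*Proof.* We concatenate three controls. The first realizes $y_0\leadsto Y_k(0)$ with $\varepsilon=1/k$. The second is zero during a time $\tau_k$. By (2), the state then stays at distance $o(1)$ from $Y_k$ in $L^q(\Omega)$. If $z$ is the state reached, the third control realizes $z\leadsto z+\psi_k$ with $\varepsilon=1/k$. For the resulting control the l.h.s. of (7) tends to zero. □

### 3.2. Two kinds of impulses

The first one is the usual scaling of [12, 14, 17]. We only have to observe that it costs nothing in $L^q$.

**Lemma 3.3.** *The space $\mathcal F\cap X$ contains the product of any three of its elements.*

*Proof.* Let $\phi\in\mathcal F\cap X$ and $y_0\in\mathcal D(\Omega)$. Set $\tau_k:=k^{-3}$ and
$$Y_k:=y_0+k\phi-\gamma k^3t\,\phi^3 .$$
On $(0,\tau_k)$ we have $Y_k=O(k)$ and $f_k=\dot Y_k-\Delta Y_k+\gamma Y_k^3=O(k^2)$, uniformly. So the integral in lemma 3.2 is $O(k^{-1}+k^{q-3})$. Taking $\psi_k=-k\phi$ we get $y_0\leadsto y_0-\gamma\phi^3$. As $\phi$ may be replaced by any real multiple, $\phi^3\in\mathcal F$. The result follows by polarization. □

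The second one is the key step.

**Lemma 3.4.** *Let $g\in C^\infty(\Omega)$ and $\phi\in\mathcal D(\Omega)$, with $\nabla g\ne0$ on the support of $\phi$. If $\phi\cos(kg)\in\mathcal F$ for all integers $k\ge1$, then $\phi^3/|\nabla g|^2\in\mathcal F$.*

*Proof.* a) For $s\ge0$ and $\theta\in\mathbb R/2\pi\mathbb Z$, set
$$\Theta(s,\theta):=e^{-s}\cos\theta+e^{-4s}\cos2\theta,$$
so that $\Theta_s=\Theta_{\theta\theta}$. Let $\Xi$ solve
$$\Xi_s-\Xi_{\theta\theta}=\Theta^3,\qquad\Xi(0,\cdot)=0.$$
The function $\Theta^3$ is a trigonometric polynomial in $\theta$ with coefficients $O(e^{-3s})$. Its mean is that of $3e^{-6s}\cos^2\theta\cos2\theta$, namely $\frac34e^{-6s}$. Thus $\Xi$ has mean $\frac18(1-e^{-6s})$. Solving for the other modes, we see that
$$\Theta,\ \ \Xi-\tfrac18,\ \text{ and their derivatives of order at most two, are }O(e^{-s}).\tag{8}$$

b) Set $m:=|\nabla g|^2$, and choose $c>0$ such that $m\ge2c$ on the support of $\phi$. For $Z\in\{\Theta,\Xi\}$, let $Z^k(x,t)$ be the value of $Z$ at
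$$s=k^2m(x)t,\qquad\theta=kg(x).$$
Then $\nabla s=s\nabla m/m$ and $\Delta s=s\Delta m/m$. For a smooth function $h$ supported in the support of $\phi$,
$$\begin{aligned}\Delta(hZ^k)={}&k^2mhZ_{\theta\theta}+Z\Delta h+2\nabla h\cdot(Z_s\nabla s+kZ_\theta\nabla g)\\&+h\big(Z_{ss}|\nabla s|^2+2kZ_{s\theta}\nabla s\cdot\nabla g+Z_s\Delta s+kZ_\theta\Delta g\big).\end{aligned}$$
Using (8) and $(1+s)^2e^{-s}=O(e^{-s/2})$, we obtain, uniformly in $x$,
$$(\partial_t-\Delta)(hZ^k)=k^2mh\,(Z_s-Z_{\theta\theta})+O\big(1+ke^{-ck^2t}\big).\tag{9}$$

c) Let $y_0\in\mathcal D(\Omega)$, $\tau_k:=1/k$, and
$$Y_k:=y_0+k^{2/3}\phi\,\Theta^k-\gamma\,\frac{\phi^3}m\,\Xi^k .$$
This function is smooth and has compact support in $x$. By (8) and (9),
$$\begin{aligned}(\partial_t-\Delta)Y_k&=-\gamma k^2\phi^3(\Theta^k)^3+O\big(k^{2/3}+k^{5/3}e^{-ck^2t}\big),\\ \gamma Y_k^3&=\gamma k^2\phi^3(\Theta^k)^3+O\big(1+k^{4/3}e^{-ck^2t}\big).\end{aligned}$$
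The leading terms cancel in the sum $f_k$ of these two lines. Therefore
$$\int_0^{\tau_k}\|f_k\|_\infty\,dt=O(k^{-1/3}),\qquad\int_0^{\tau_k}\|Y_k\|_\infty^q\,dt=O\big(k^{-1}+k^{2q/3-2}\big),$$
and both tend to zero since $q<3$. Moreover
$$Y_k(0)-y_0=k^{2/3}\phi\,(\cos kg+\cos2kg)\in\mathcal F,$$
and by (8), $Y_k(\tau_k)\to y_0-\gamma\phi^3/(8m)$ uniformly. We conclude with lemma 3.2, applied with $\psi_k=0$ to all real multiples of $\phi$. □

### 3.3. Saturation

**Proposition 3.5.** *If (i) holds, then $\mathcal F=L^\infty(\Omega)$.*

*Proof.* a) All derivatives of $B$ vanish a.e. on $\{B=0\}$, and $\mathcal G$ cannot separate two points where $B$ vanishes with all its derivatives. So (i) implies that $B\ne0$ a.e.

b) Set $\mathcal F_c:=\mathcal F\cap\mathcal D(\Omega)$, and let $\mathcal E\subset\mathcal F$ be the space of bounded functions in the $L^q$ closure of $\mathcal F_c$. Then
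$$\mathcal A:=\{h\in L^\infty(\Omega);\ h\mathcal E\subset\mathcal E\}$$
is an algebra that contains the constants and is closed under bounded a.e. convergence. By the monotone class theorem, it consists of all bounded functions measurable for the $\sigma$-field $\mathcal S$ generated by $\mathcal A$ and the null sets. By lemma 3.3,
$$\phi_1\phi_2\in\mathcal A\quad\text{for all }\phi_1,\phi_2\in\mathcal F_c.\tag{10}$$

Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ that vanish near $0$ and converge pointwise to $1$ on $(0,\infty)$. Set $B_j:=B\chi_j(B^2)\in\mathcal D(\Omega)$. All odd powers of $B$ belong to $\mathcal F$ by lemmas 3.1 and 3.3, so $B_j\in\mathcal F_c$ by the Weierstrass theorem. Letting $j\to\infty$ and using (10), we find that $B\in\mathcal E$ and $B^2\in\mathcal A$.

c) We claim that if $g\in C^\infty(\Omega)$ is $\mathcal S$-measurable, so is $|\nabla g|^2$. Let $N_j$ be the set of values of $g$ at its critical points in the support of $B_j$. It is compact, and null by Sard's theorem. Choose bounded smooth functions $\zeta_{j,l}$, each vanishing near $N_j$, such that the sets $\{\zeta_{j,l}\ne0\}$, $l\in\mathbb N$, cover $\mathbb R\setminus N_j$.

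Set $\phi:=B_j\,\zeta_{j,l}(g)$. Then $\nabla g\ne0$ on the support of $\phi$. Since $\zeta_{j,l}(g)$ and $\cos kg$ belong to $\mathcal A$, the functions $\phi$ and $\phi\cos kg$ belong to $\mathcal F_c$. Lemma 3.4 gives $\phi^3/|\nabla g|^2\in\mathcal F_c$. By (10), both $\phi^4$ and $\phi^4/|\nabla g|^2$ belong to $\mathcal A$, and so $\mathbf 1_{\{\phi\ne0\}}|\nabla g|^2$ is $\mathcal S$-measurable.

The supremum of these functions over $j$ and $l$ equals $|\nabla g|^2$ outside the set
$$\{B=0\}\cup\bigcup_j\big(g^{-1}(N_j)\cap\{\nabla g\ne0\}\big).$$
This set is null, by a) and since a submersion pulls null sets back to null sets. The claim follows.

d) By b), c) and polarization, every element of $\mathcal G$ is $\mathcal S$-measurable. A countable spanning family of $\mathcal G$ defines a continuous, $\mathcal S$-measurable map $\Phi:\Omega\to\mathbb R^{\mathbb N}$, which is injective on a set $\Omega_1$ of full measure. If $K\subset\Omega_1$ is compact, then $\Phi(K)$ is compact and $K=\Omega_1\cap\Phi^{-1}(\Phi(K))$ belongs to $\mathcal S$. By inner regularity, $\mathcal S$ contains all measurable sets. Hence $\mathcal E$ contains $B\,L^\infty(\Omega)$, which is dense in $L^q(\Omega)$ by a). □

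*Proof that (i) implies (ii).* Let $Y\in C^\infty(\bar Q)$ vanish near $\partial\Omega\times[0,T]$. The pairs $(Y,Y(T))$ are dense in $L^q(Q)\times L^q(\Omega)$, so it is enough to approach one of them.

Let $N$ be large and $t_j:=jT/N$. We define the control on $(t_j,t_{j+1})$ by induction. By proposition 3.5, $y(t_j)\leadsto Y(t_j)$. We first realize this relation with $\varepsilon=T/N^2$, and then take $u=0$ until $t_{j+1}$.

The first parts have total length at most $T/N$, and the $L^q$ norm of $y$ over their union is at most $T/N$. During the second parts we compare $y$ with the stationary function $Y(t_j)$, which solves (1) with a r.h.s. bounded independently of $j$ and $N$. By (2), $\|y(t)-Y(t)\|_q=O(1/N)$ there, in particular at $t=T$. Let $N\to\infty$. □

## 4. Necessary conditions

Clearly (ii) implies (iii). The next implication follows from a more precise statement.

**Proposition 4.1.** *If $B\in C^\infty(\Omega)$ has a local symmetry or is reducible, there is a bounded, time-independent target such that $\inf_MV(M)>0$ for every $y_0$.*

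We first need an interior estimate in which the r.h.s. of the equation does not appear.

**Lemma 4.2.** *On an open set $\omega\subset\mathbb R^d$, let $\mathbb A$ be a smooth field of symmetric positive definite matrices, and $\beta_1,\beta_2$ smooth vector fields. Let $y_1,y_2$ be bounded, with $\dot y_i$ and $D^2y_i$ locally square integrable, and satisfy in $\omega\times(0,T)$, with the same $f$,*
$$\dot y_i-\operatorname{div}(\mathbb A\nabla y_i)+\gamma y_i^3=\beta_i\cdot\nabla y_i+f.\tag{11}$$
*Then for $\chi\in\mathcal D(\omega\times(0,T))$,*
$$\int\chi^2|\nabla(y_1-y_2)|^2\le C\int_{\operatorname{supp}\chi}(y_1^2+y_2^2),$$
*where $C$ depends only on $\mathbb A$, $\beta_1$, $\beta_2$ and $\chi$.*

*Proof.* Set $z:=y_1-y_2$ and multiply the difference of the equations by $\chi^2z$. The cubic terms give a nonnegative contribution. Integrating by parts,
$$\int\chi^2\mathbb A\nabla z\cdot\nabla z\le\int\Big(\chi\dot\chi z^2-2\chi z\,\mathbb A\nabla z\cdot\nabla\chi-y_1\operatorname{div}(\chi^2z\beta_1)+y_2\operatorname{div}(\chi^2z\beta_2)\Big).$$
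With $\varrho:=|y_1|+|y_2|$, the last integrand is at most $C(\varrho^2+\varrho\,|\chi\nabla z|)$. Young's inequality gives the result. □

*Proof of proposition 4.1.* a) Let $\sigma$ be a local symmetry. Its fixed points form a set with empty interior, so we may shrink $U$ until $U\cap\sigma(U)=\emptyset$. For any state $y$, the functions $y_1:=y$ and $y_2:=\epsilon\,y\circ\sigma$ satisfy (11) on $U$, with $\mathbb A=I$, $\beta_i=0$ and $f=uB$. By lemma 4.2, if $y_d$ is an $L^2$ limit of states, then $\nabla(y_d-\epsilon\,y_d\circ\sigma)$ is locally square integrable in $U\times(0,T)$. This fails for the indicator function of a small ball in $U$.

b) Let $B$ be reducible, the coordinates $(s,\theta)$ ranging over a box. In these coordinates $\Delta$ is, up to first order terms, the second order operator whose matrix is the Gram matrix of their gradients,
$$A(s,\theta)=\begin{pmatrix}G(s)&H(s,\theta)\\H(s,\theta)^\top&K(s,\theta)\end{pmatrix}.$$
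We double the variable $\theta$. With a prime denoting evaluation at $(s,\theta')$, set
$$\mathbb A(s,\theta,\theta'):=\begin{pmatrix}G&H&H'\\H^\top&K&H^\top G^{-1}H'\\H'^\top&H'^\top G^{-1}H&K'\end{pmatrix}.$$
The Schur complement of $G$ in $\mathbb A$ is block diagonal, with blocks $K-H^\top G^{-1}H$ and $K'-H'^\top G^{-1}H'$. These are positive definite because $A$ is. Hence $\mathbb A$ is positive definite.

For a state $y$, set $y_1:=y(s,\theta,t)$ and $y_2:=y(s,\theta',t)$. The principal submatrices of $\mathbb A$ for the variables $(s,\theta)$ and $(s,\theta')$ are $A(s,\theta)$ and $A(s,\theta')$. So $y_1$ and $y_2$ satisfy (11), with the same $f=u(t)B(s)$ and with smooth fields $\beta_i$ that depend only on the coordinates. Since $\partial_\theta(y_1-y_2)=\partial_\theta y$, lemma 4.2 shows that $\partial_\theta y_d$ is locally square integrable whenever $y_d$ is an $L^2$ limit of states. This fails for the indicator function of a smaller box. □

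*End of the proof of theorem 2.3.* It remains to show that (iv) implies (i) when $B$ is analytic. We use the classical method of differential invariants; see [18].

Let $r$ be the largest dimension of the spaces $\{\nabla g(x);\ g\in\mathcal G\}$, $x\in\Omega$. Since $B^2$ is not constant, $r\ge1$. Choose $g_1,\dots,g_r\in\mathcal G$ whose Gram matrix $\Gamma:=(\nabla g_i\cdot\nabla g_j)$ has determinant $D\not\equiv0$. The entries of $\Gamma$ and the function $D$ belong to $\mathcal G$. By analyticity, $\Omega_1:=\{BD\ne0\}$ has full measure.

a) Suppose that $r<n$. Near a point of $\Omega_1$, complete $s:=(g_1,\dots,g_r)$ into coordinates $(s,\theta)$ on a box. By the maximality of $r$, the gradient of any $g\in\mathcal G$ is a combination of the $\nabla s_i$, so $g$ does not depend on $\theta$. This applies to $B^2$ and to the entries of $\Gamma$. Thus $B$ is reducible, contrary to (iv).

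b) So $r=n$, and $F:=(g_1,\dots,g_n)$ is a local analytic diffeomorphism on $\Omega_1$. The partial derivatives in the coordinates $F$ are
$$\partial_ih=\sum_j(\Gamma^{-1})_{ij}\,\nabla g_j\cdot\nabla h .$$
They map the algebra $\{g/D^l;\ g\in\mathcal G,\ l\in\mathbb N\}$ into itself.

Suppose that $\mathcal G$ does not separate two points $x\ne x'$ of $\Omega_1$. Then neither does this larger algebra. Let $\iota$ and $\iota'$ be the local inverses of $F$, on a small ball centered at $F(x)=F(x')$, that send the center to $x$ and to $x'$. For $g\in\mathcal G$, the analytic functions $g\circ\iota$ and $g\circ\iota'$ have the same Taylor series at the center, so they are equal. Hence $\sigma:=\iota'\circ F$ satisfies $g\circ\sigma=g$ near $x$, for all $g\in\mathcal G$.

In particular $F\circ\sigma=F$ and $\Gamma\circ\sigma=\Gamma$. As $\Gamma=F'F'^\top$, where $F'$ is the Jacobian matrix, we get
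$$\sigma'\sigma'^\top=F'(\sigma)^{-1}\,\Gamma\,F'(\sigma)^{-\top}=I .$$
Therefore $\sigma$ is the restriction of an isometry of $\mathbb R^n$. Since $\sigma(x)=x'\ne x$ and $B^2\circ\sigma=B^2\ne0$ near $x$, it is a local symmetry, contrary to (iv). So $\mathcal G$ separates the points of $\Omega_1$. □

## 5. Examples and generic profiles

### 5.1. Positive profiles

Let $e_1>0$ be a first Dirichlet eigenfunction of $\Omega$. It is analytic in $\Omega$ and smooth up to the boundary. If $B=e_1$ and $\gamma=0$, the control acts on a single mode. For $\gamma>0$ we have the following.

**Corollary 5.1.** *(a) If $\Omega$ is an interval and $B$ is analytic and positive in $\Omega$, then $B$ has the tracking property iff it is not symmetric about the midpoint.*

*(b) If $n=2$, then $e_1$ has the tracking property iff the identity is the only isometry that preserves $\Omega$.*

*Proof.* We first show that a local symmetry $\sigma$ of a positive analytic profile is global. Let $O$ be a connected component of $\Omega\cap\sigma^{-1}(\Omega)$ that meets $U$. Then $B\circ\sigma=B$ on $O$. A point $x\in\partial O\cap\Omega$ would satisfy $\sigma(x)\in\partial\Omega$, hence $B(x)=0$, which is impossible. So $O=\Omega$. The same holds for $\sigma^{-1}$, and thus $\sigma(\Omega)=\Omega$. This proves (a).

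In case (b), an isometry that preserves $\Omega$ preserves $e_1$, the first eigenvalue being simple. It remains to check that if $e_1$ is reducible, it has a local symmetry. By (5), near a regular point $|\nabla e_1|$ is a function of $e_1$. So $e_1=h(d)$ there, with $|\nabla d|=1$ and $h'\ne0$. From $h''(d)+h'(d)\Delta d=-\lambda_1h(d)$, the curvature $\Delta d$ is constant on each level curve. These curves are therefore parallel segments or concentric arcs of circles, and a small translation or rotation is a local symmetry. □

**Remark 5.2.** Reducibility cannot be omitted from (iv). Take a simple closed analytic plane curve without symmetry, and let $d$ be the signed distance to it. For small $\delta>0$, set $\Omega:=\{|d|<\delta\}$ and $B:=(\delta^2-d^2)^3$. This profile is reducible. It has no local symmetry, since one would be global and would preserve the curve, on which $B$ is maximal.

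### 5.2. Generic profiles

**Theorem 5.3.** *In any dimension and for any $\Omega$ as in section 2.1, the profiles with the tracking property form a dense $G_\delta$ subset of $W_0^{2,\infty}(\Omega)$.*

*Proof.* a) Fix $y_0$, $q$, a target pair and a tolerance. By (2), the set of those $B$ for which some control strictly meets the tolerance is open. Countably many such data suffice, again by (2). So we have a $G_\delta$ set.

b) For a polynomial $\pi$, set $B_\pi:=e_1^3\pi$. These profiles are analytic in $\Omega$, and belong to $W_0^{2,\infty}(\Omega)$ since they vanish to third order on $\partial\Omega$. They are dense in that space, because for $\phi\in\mathcal D(\Omega)$ the function $\phi/e_1^3$ is a limit of polynomials in $C^2(\bar\Omega)$. So it suffices to prove (i) for almost every $\pi$ in the space $\Pi$ of polynomials of degree at most $N$, for each $N\ge4n+1$. We use a dimension count, as in generic observability [1].

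c) Set $g_0:=B_\pi^2$ and $g_{j+1}:=\nabla g_0\cdot\nabla g_j$. These functions belong to $\mathcal G$. With $\xi:=\nabla g_0(x)$ we have $g_1(x)=|\xi|^2$, and by induction, for $j\ge2$,
$$g_j(x)=2D^jg_0(x)(\xi,\dots,\xi)+\text{terms in derivatives of $g_0$ of order less than }j.\tag{12}$$
On the open set of $(\pi,x,x')\in\Pi\times\Omega^2$ with $x\ne x'$ and $\xi\ne0$, consider
$$\Phi(\pi,x,x'):=\big(g_j(x)-g_j(x')\big)_{0\le j\le2n}\in\mathbb R^{2n+1}.$$

We claim that $\Phi$ is a submersion. A variation $\delta\pi$ produces $\delta g_0=2B_\pi e_1^3\,\delta\pi$, and $B_\pi(x)\ne0$ since $\xi\neq0$. Fix $0\le i\le2n$. By Hermite interpolation we can choose $\delta\pi\in\Pi$ so that the Taylor polynomial of order $2n$ of $\delta g_0$ is zero at $x'$, and is $(\xi\cdot(\,\cdot-x))^i/i!$ at $x$. By (12), the components of $\delta\Phi$ of index $j<i$ vanish. The component of index $i$ equals $1$ if $i=0$, and $2|\xi|^{2i}$ otherwise. This proves the claim.

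Thus $\Phi^{-1}(0)$ is a submanifold of dimension $\dim\Pi-1$, and its projection on $\Pi$ is a null set. For $\pi\ne0$ outside this projection, $\mathcal G$ separates the points of $\{\nabla g_0\ne0\}$, which has full measure by analyticity. □

## 6. Optimal controls for large bounds

### 6.1. Oscillation

We say that $y_d\in L^\infty(Q)$ is *nowhere a trajectory* if, for every nonempty open interval $I\subset(0,T)$, some admissible $\varphi$ supported in $\Omega\times I$ has $\Lambda_\varphi(y_d)\ne0$. For a time-independent target, this just means that the distribution $-\Delta y_d+\gamma y_d^3$ is not a multiple of $B$.

**Theorem 6.1.** *Let $B$ have the tracking property, and let $y_d\in L^\infty(Q)$ be nowhere a trajectory. Let $u_M$ be any solution of $(P_M)$, with state $y_M$. Then $V(M)\to0$, and $V(M)\ge cM^{-1/3}$ for $M\ge1$, with $c>0$. Moreover, for every nonempty open interval $I\subset(0,T)$,*
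$$\|y_M\|_{L^\infty(\Omega\times I)}\to\infty,\qquad\int_Iu_M^+\,dt\to\infty,\qquad\int_Iu_M^-\,dt\to\infty.\tag{13}$$
*In particular, the number of sign changes of $u_M$ in $I$ tends to infinity.*

*Proof.* a) The tracking property gives $V(M)\to0$. Take $\varphi$ associated with $I$, and set $\delta y:=y_M-y_d$. By (6),
$$\begin{aligned}0<|\Lambda_\varphi(y_d)-\Lambda_\varphi(y_M)|&\le C\int_{\Omega\times I}\big(|\delta y|+|\delta y|^3\big)\\&\le C'\Big(V(M)^{1/2}+\big(1+\|y_M\|_{L^\infty(\Omega\times I)}\big)V(M)\Big),\end{aligned}$$
and the l.h.s. does not depend on $M$. The first limit in (13) follows. Comparison with constants gives $\|y_M\|_\infty\le CM^{1/3}$ for $M\ge1$, whence the lower bound on $V(M)$.

b) Write $I=(t_0,t_1)$, and suppose that $\int_Iu_M^-$ is bounded along a sequence $M\to\infty$. The equation being odd, the case of $u_M^+$ is the same, and we may assume that $B$ is positive somewhere. Fix $0<\delta<(t_1-t_0)/2$. Let $\tilde y$ be the state issued from $0$ at time $t_0$ with the control $u_M^+$. By (4), $y_M-\tilde y$ is bounded on $\Omega\times(t_0+\delta,t_1)$, uniformly along the sequence.

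Define $\eta\ge0$ by
$$\dot\eta+\gamma\eta^3=\|B\|_\infty u_M^+,\qquad\eta(t_0)=0.$$
By comparison, $|\tilde y|\le\eta$. For a lower bound, take a ball $\omega\subset\Omega$, with center $x_0$ and radius $\rho$, on which $B\ge c_0\|B\|_\infty$ with $0<c_0\le1$. For $K$ large, the Keller–Osserman barrier $\zeta:=K/(\rho^2-|x-x_0|^2)$ satisfies $\Delta\zeta\le\gamma\zeta^3/4$ in $\omega$. By (3),
$$(\partial_t-\Delta)(c_0\eta-\zeta)+\gamma(c_0\eta-\zeta)^3\le c_0\dot\eta+\gamma c_0^3\eta^3\le u_M^+B\quad\text{in }\omega\times I.$$
Since $\zeta$ blows up on $\partial\omega$, we get $c_0\eta\le\tilde y+\zeta$ in $\omega\times I$. As $y_M$ is bounded in $L^2(Q)$, it follows that $\eta$ is bounded in $L^2(t_0+\delta,t_1)$.

Now $\eta(t)\exp\big(\gamma\int_{t_0+\delta}^t\eta^2\big)$ is nondecreasing, so $\eta(t)\le C\eta(t')$ for $t_0+\delta<t<t'<t_1$. Averaging over $t'\in(t_1-\delta,t_1)$, we see that $\eta$ is uniformly bounded on $(t_0+\delta,t_1-\delta)$. Then so are $\tilde y$ and $y_M$, which contradicts a) on that interval.

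The last assertion follows by applying (13) to any number of disjoint subintervals of $I$. □

### 6.2. A singular solution that depends on its inactive bounds

**Proposition 6.2.** *Let $B$ have the tracking property. Take $y_0=0$ and $y_d:=\dot{\bar p}+\Delta\bar p$, where $\bar p\ne0$ is admissible. There exist $\delta,\rho>0$ such that, with $w(t):=\int_0^tu(s)\,ds$,*
$$J(u)\ge J(0)+\rho\|w\|_2^2\quad\text{for all }u\in L^\infty(0,T)\text{ with }\|u\|_1\le\delta.\tag{14}$$
*Thus the totally singular control $\bar u=0$ is the unique solution of $(P_M)$ for $M\le\delta/T$, and a strict local solution for every $M$. It is not a solution of $(P_M)$ for large $M$.*

*Proof.* For $y=y[u]$, relation (6) with $\varphi=\bar p$ gives
$$J(u)-J(0)=\int_Q\big(\tfrac12-\gamma\bar py\big)y^2\,dx\,dt.$$
By (2), $\|y\|_\infty\le\|B\|_\infty\|u\|_1$. So the r.h.s. is at least $\frac14\|y\|_2^2$ when $\|u\|_1\le\delta:=(4\gamma\|\bar p\|_\infty\|B\|_\infty)^{-1}$. Multiplying the state equation by $B$ and integrating, we get
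$$\|B\|_2^2\,w(t)=\int_\Omega y(t)B\,dx+\int_0^t\!\!\int_\Omega y\,(\gamma y^2B-\Delta B)\,dx\,ds.$$
Hence $\|w\|_2\le C\|y\|_2$ for such $u$, and (14) follows. Finally $J(0)>0$, since $\int_Qy_d\bar p=-\int_Q|\nabla\bar p|^2\ne0$, whereas $V(M)\to0$. □

**Remark 6.3.** Here $\bar p$ is the costate, the switching function vanishes identically, and the Kelley coefficient of [4] equals $\|B\|_2^2>0$. Inequality (14) gives the weak quadratic growth condition of [4], with a constant and a neighborhood independent of $M$. So the loss of global optimality cannot be detected by these local conditions.

## 7. Conclusion

For a generic profile, and for every analytic profile that is neither locally symmetric nor reducible, the optimal tracking cost of the cubic heat equation tends to zero as the control bounds are widened. The reason is that a quadratic cost does not see short peaks of the state that still act through a cubic term.

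Several questions remain open. (i) We give no upper bound on the rate at which $V(M)$ tends to zero. (ii) For smooth profiles that are not analytic, a gap remains between our sufficient and necessary conditions. (iii) The estimate of lemma 4.2 needs an $L^2$ bound, and we do not know whether reducible profiles without symmetry can track in $L^q$ for some $q<2$. (iv) Theorem 6.1 does not say which part of the time the optimal controls spend on singular arcs when $M$ is large.
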